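# Lower Bounds for Inference with Negation on Ternary Predicates in a Multigranular Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegner and Rodríguez give a finite, sound and complete inference system for subsumption and disjointness of granules, together with their negations. Their logic admits Armstrong models, so a minimal unsatisfiable set contains at most one negative assertion. It is shown here that these two properties are incompatible, even approximately, for the ternary predicate $g_1\sqcap g_2\sqsubseteq g_3$ and for its dual $g_3\sqsubseteq g_1\sqcup g_2$. Further predicates with arbitrary meanings may be added. Completeness is required for the added predicates too, and proofs may not discharge hypotheses.

First, if such an extension has a finite, sound and complete system of rule schemata, then for every $\varepsilon>0$ it has arbitrarily large minimal unsatisfiable sets $\Phi$ with more than $|\Phi|^{1-\varepsilon}$ negative members. This is optimal up to $\varepsilon$. Second, if the extension admits Armstrong models, then even a system tailored to $n$ granules needs $2^{n^{\Omega(1)}}$ ground rules.

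## 1 Introduction

The values of an attribute in a multigranular database are *granules*, such as parks, counties and states, which denote sets. Knowledge about them is incomplete, so it matters both when an assertion follows from the constraints and when its negation does.

Hegner and Rodríguez [HR23] settle this problem for the binary predicates of subsumption and disjointness. Their positive assertions form an *Armstrong context*, so at most one negative premise is ever needed in an entailment [HR23, 5.11]. They also give a general construction. If an Armstrong context has a complete proof system in which no premise need be used twice, then swapping premises with conclusions extends that system to negative assertions [HR23, 6.15].

The subject of this paper is how far that approach can be taken. The next predicates to consider are ternary, as in

$$\text{Yellowstone}\sqcap\text{Idaho}\sqsubseteq\text{Fremont County},\tag{1-1}$$

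$$\text{Great Smoky Mountains}\sqsubseteq\text{Tennessee}\sqcup\text{North Carolina}.\tag{1-2}$$

Form (1-1) includes both subsumption and disjointness as special cases. Form (1-2) is the simplest of the join constraints which [HR23] sets aside.

Assertions of form (1-1) constitute an Armstrong context with a finite complete proof system. A premise may have to be used repeatedly, but one might hope to repair this with auxiliary predicates. Failing that, one might weaken the Armstrong property and accept two negative premises, or ten, or a slowly growing number. The main result rules out all of these.

> **Theorem 4.7.** Let either ternary predicate be supplemented with finitely many arbitrary predicates. Suppose that a finite set of rule schemata is sound, and complete on satisfiable premises, for all positive and negative assertions of the enlarged language. Then for every $\varepsilon>0$ there are arbitrarily large minimal unsatisfiable sets $\Phi$ with more than $|\Phi|^{1-\varepsilon}$ negative members.

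The rules need not arise from swapping, and they may mix positive and negative premises freely. The conclusion concerns the semantics, so it cannot be avoided by choosing better proofs. The hypothesis can be met for form (1-1), as shown in 3.5.

The second result concerns systems which are not given by schemata.

> **Theorem 5.5.** There is an $\eta>0$ such that, for all large $n$, every Armstrong context which extends either ternary logic on $n$ granules needs at least $2^{n^{\eta}}$ ground rules for sound inference on all of its positive and negative assertions which is complete on satisfiable premises.

Sec. 2 defines the logics and their extensions, and Sec. 3 the proof systems. Sec. 4 proves the first theorem and is self-contained. Sec. 5 proves the second, using one published lower bound on monotone circuit depth. Sec. 6 discusses earlier work, and Sec. 7 gives conclusions and open questions.

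## 2 The Semantics of Ternary Predicates

**2.1 Contexts.** A *context* consists of a set of *atoms* (positive assertions) and a nonempty class of structures, each of which gives every atom a truth value. A *literal* is an atom $\alpha$ or a negative assertion $\neg\alpha$.

For finite sets $P$ and $C$ of atoms, put $\neg C=\{\neg\gamma:\gamma\in C\}$. Write $P\models\bigvee C$ if $P\cup\neg C$ is unsatisfiable.

A context is *Armstrong* if every satisfiable set of atoms has a model in which the only true atoms are its consequences [Fag82]. In such a context,

$$P\text{ satisfiable and }P\models\textstyle\bigvee C\quad\Longrightarrow\quad P\models\gamma\text{ for some }\gamma\in C.\tag{2.1-1}$$

**2.2 The ternary logics and their extensions.** Fix a set of granule *names* which includes $\bot$ and $\top$. It is countably infinite, except in Sec. 5. As in [HR23], a *granule structure* assigns to each name a subset of a nonempty domain. The name $\top$ receives the whole domain, and $\bot$ alone receives the empty set.

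Each of the two *ternary logics* has an atom $T(a,b,g)$ for every triple of names.

- In the *meet logic*, $T(a,b,g)$ means $a\cap b\subseteq g$. Subsumption is $T(a,a,g)$, and disjointness is $T(a,b,\bot)$.
- In the *join logic*, $T(a,b,g)$ means $g\subseteq a\cup b$.

An *extension* of a ternary logic is any context which includes its atoms and in which the same sets of $T$-literals are satisfiable. Nothing else is assumed about the new atoms.

**2.3 Gates and generation.** Fix a name $s\notin\{\bot,\top\}$, and call the names other than $\bot,\top,s$ *ordinary*. Put $\mathrm{On}(g)=T(s,s,g)$.

A *gate* is an atom $T(a,b,g)$ on ordinary names. Its inputs are $a$ and $b$, and its output is $g$. Let $X$ be a set of gates and $E$ a set of ordinary names. The names *generated* from $E$ by $X$ form the least superset of $E$ which contains the output of a gate of $X$ whenever it contains both inputs.

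The following lemma is the only property of the ternary logics used in the lower bounds.

**2.4 Lemma — Entailment is generation.** *In any extension of either ternary logic, $X\cup\{\mathrm{On}(e):e\in E\}$ is satisfiable. For ordinary $g$, it entails $\mathrm{On}(g)$ iff $g$ is generated from $E$ by $X$.*

*Proof.* In both logics, $\mathrm{On}(a)$, $\mathrm{On}(b)$ and $T(a,b,g)$ entail $\mathrm{On}(g)$. For the remaining claims, use the domain $\{0,1\}$ and put $1$ into every ordinary name. In the meet logic, let $s=\{0\}$ and put $0$ into the generated names. In the join logic, let $s=\{1\}$ and put $0$ into the ordinary names which are not generated. In both cases $X$ holds, and $\mathrm{On}(g)$ holds for ordinary $g$ exactly when $g$ is generated. ∎

## 3 Background on Proof Systems

**3.1 Rules and proofs.** A *ground rule* has finitely many literals as premises, and a literal or $\mathsf{false}$ as conclusion. A *proof* from $\Phi$ is a finite tree of rule applications whose hypotheses lie in $\Phi$. As in [HR23], hypotheses are never discharged. A hypothesis has *height* $0$, and an application of a rule adds one to the greatest height of its premises, taken as $0$ if there are none.

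A system is *sound* if the premises of each rule entail its conclusion. It is *sat-complete* for a context if every literal entailed by a finite satisfiable set of literals is provable from that set. For an extension, this includes the literals on the new atoms. Completeness implies sat-completeness, and only the latter is assumed in the lower bounds.

**3.2 Finite systems.** Suppose that the atoms are obtained by applying finitely many predicate symbols to names. A *finite system* consists of the instances of finitely many rule schemata. A schema may mention particular names, called *constants*. It may also have side conditions which require its variables and constants to be identical or distinct. The names $\bot,\top,s$ are always counted as constants.

The instances are closed under every permutation of the names which fixes the constants. For a given finite system, let $c$ be a common bound on the number of predicate symbols, their arities, the number of constants, and the numbers of premises and of names in an instance.

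**3.3 Lemma — Symmetry and height.** *Let a context have a sound and sat-complete finite system, and let $\Phi$ be a finite set of literals.*

(a) *If $\Phi$ is unsatisfiable, so is its image under any permutation of names which fixes the constants.*

(b) *If $\Phi$ mentions at most $n$ names, then every literal provable from $\Phi$ has a proof of height at most $2c(n+2c)^c$.*

*Proof.* For (a), take a minimal unsatisfiable subset $\Psi$ and a literal $\lambda\in\Psi$. The complement of $\lambda$ is provable from the satisfiable set $\Psi\setminus\{\lambda\}$. Apply the permutation to this proof and use soundness.

For (b), the least height of a proof of a literal is invariant under permutations which fix the constants and the names in $\Phi$. There are at most $2c(n+2c)^c$ orbits of literals under these permutations. A literal of least height $h\ge2$ is derived using a premise of least height $h-1$. Hence the heights $1,\dots,h$ all occur, necessarily in different orbits. ∎

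The next two examples show that the hypothesis of the main theorem can be met. They use routine techniques and are not needed for the lower bounds.

**3.4 Example — Positive inference in the meet logic.** The following rules are sound.

$$\frac{}{T(a,b,a)}\qquad\frac{}{T(a,b,b)}\qquad\frac{}{T(a,b,\top)}\qquad\frac{T(a,b,\bot)}{T(a,b,g)}$$

$$\frac{T(a,b,g_1)\quad T(a,b,g_2)\quad T(g_1,g_2,g)}{T(a,b,g)}\qquad\qquad\frac{T(a,a,\bot)}{\mathsf{false}}\ \ (a\ne\bot)$$

Let $Q$ be a set of atoms which is closed under these rules and does not yield $\mathsf{false}$. Take as points the pairs $(a,b)$ with $T(a,b,\bot)\notin Q$, and put $(a,b)$ into $g$ iff $T(a,b,g)\in Q$.

This is a granule structure, since each $g\neq\bot$ contains $(g,g)$. It satisfies $Q$ by the three-premise rule. If $T(a,b,g)\notin Q$, then $(a,b)$ is a point which violates this atom. Thus the true atoms are exactly those of $Q$. It follows that the meet logic is Armstrong and that the rules are complete for positive assertions.

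**3.5 Example — Negation by means of conditionals.** Add to the meet logic the material conditionals $[\alpha\to\beta]$ as new atoms, where $\alpha$ is a $T$-atom and $\beta$ is a $T$-atom or $\mathsf{false}$. This requires two new predicate symbols.

Keep each rule $\beta_1,\dots,\beta_i\,/\,\gamma$ of 3.4, and add its conditional version $[\alpha\to\beta_1],\dots,[\alpha\to\beta_i]\,/\,[\alpha\to\gamma]$. Add also the rules below. A premise $\neg\mathsf{false}$ is omitted, as is a rule with that conclusion.

$$\frac{}{[\alpha\to\alpha]}\quad\frac{\beta}{[\alpha\to\beta]}\quad\frac{[\alpha\to\beta]\ \ [\beta\to\gamma]}{[\alpha\to\gamma]}\quad\frac{[\alpha\to\mathsf{false}]}{[\alpha\to\beta]}\quad\frac{\alpha\ \ [\alpha\to\beta]}{\beta}$$

$$\frac{[\alpha\to\beta]\ \ \neg\beta}{[\alpha\to\mathsf{false}]}\quad\frac{[\alpha\to\mathsf{false}]}{\neg\alpha}\quad\frac{\neg[\alpha\to\beta]}{\alpha}\quad\frac{\neg[\alpha\to\beta]}{\neg\beta}\quad\frac{\alpha\ \ \neg\beta}{\neg[\alpha\to\beta]}$$

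This finite system is sound. To see that it is sat-complete, let $\Phi$ be satisfiable and let $Q$ be the set of $T$-atoms provable from it. Whenever $[\alpha\to\mathsf{false}]$ is unprovable, let $Q_\alpha$ be the set of $\beta$ for which $[\alpha\to\beta]$ is provable.

Each of these sets contains $Q$ and avoids the atoms whose negations are provable. Each is closed under 3.4 and under the provable conditionals, without yielding $\mathsf{false}$. By 3.4, each therefore defines a model of $\Phi$.

An unprovable $\alpha$ fails in the model of $Q$. An unprovable $\neg\alpha$ or $[\alpha\to\beta]$ fails in the model of $Q_\alpha$. If $\neg[\alpha\to\beta]$ is unprovable, then so is $\alpha$ or $\neg\beta$, and it fails in the model of $Q$ or of $Q_\beta$.

In this extension, the premises $\neg[\alpha_i\to\beta_i]$ together assert all of the $\alpha_i$, so arbitrarily many negative premises can be needed at once. It is shown next that every finite system has this defect.

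## 4 Negative Premises in Finite Proof Systems

The proof uses a network of gates whose inputs, called keys, are switched on one at a time. Suppose that few negative premises always suffice. It will follow that the output is also generated by a collection of loosely connected copies of the network, each missing half of the keys. The network is chosen so that this is impossible.

**4.1 Context.** Throughout this section, fix an extension of either ternary logic, with a sound and sat-complete finite system. Let $c$ be as in 3.2. Logarithms are to base two.

**4.2 Lemma — A robust network.** *Let $d$ be a power of two and let $z\ge d\ge2$. There is an acyclic digraph with $O(z\log^2z)$ vertices and exactly $d$ sinks, called keys. Every other vertex, called inner, has two successors, not necessarily distinct. To each set $Z$ of at most $z$ inner vertices one can assign an inner vertex $o(Z)$ so that the following hold.*

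(a) *If $Z\subseteq Z'$ and $|Z'|\le z$, then some path from $o(Z)$ to $o(Z')$ avoids $Z$.*

(b) *More than $d/2$ keys can be reached from $o(Z)$ by paths which avoid $Z$.*

*Proof.* Let $\ell\ge1$ be least with $M=2^\ell>4\ell z$. Then $M=O(z\log z)$, and $d$ divides $M$. Call $0,\dots,M-1$ *addresses*. The *$i$-block* of an address $a$ consists of the addresses which differ from $a$ at most in the bits $0,\dots,i-1$.

For $0\le i<\ell$, create vertices $a{\uparrow}i$ and $a{\downarrow}i$ with address $a$. Identify $a{\uparrow}0$ with $a{\downarrow}0$, and denote this vertex by $\langle a\rangle$. The edges are as follows.

- If $i+1<\ell$ and $a,a'$ differ at most in bit $i$, there are edges from $a{\uparrow}i$ to $a'{\uparrow}(i+1)$ and from $a'{\downarrow}(i+1)$ to $a{\downarrow}i$.
- If bit $i$ of $a$ is $0$, there is an edge from $a{\uparrow}i$ to $(a+2^i){\downarrow}i$.
- Every vertex with address $a$ has an edge to the key $e_{1+(a\bmod d)}$.

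Each vertex other than a key has between one and four successors. If it has more than two, route its edges through a small binary tree whose vertices carry the same address. There are $O(M\ell)$ vertices in all.

Any cycle would pass through a vertex $\langle a\rangle$. Between two consecutive such vertices, a path ascends within an $i$-block, crosses to the next $i$-block, and descends within that block. The address therefore increases, so the graph is acyclic.

Given $Z$, *mark* the addresses of its members. Call an address *good* if, for every $i<\ell$, the marked fraction of its $i$-block is less than $1/(2\ell)$. Every other address lies in a maximal block whose marked fraction is at least $1/(2\ell)$. These blocks are disjoint, so at most $2\ell z<M/2$ addresses are not good.

Let $a<a'$ be good, and let $i$ be the highest bit in which they differ. Choose an address $r$ uniformly at random. For $j\le i$, obtain $a_j$ and $a'_j$ from $a$ and $a'$ by replacing the lowest $j$ bits with those of $r$. Then

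$$a_0{\uparrow}0,\ \dots,\ a_i{\uparrow}i,\ a'_i{\downarrow}i,\ \dots,\ a'_0{\downarrow}0$$

gives a path from $\langle a\rangle$ to $\langle a'\rangle$. Each of its at most $2\ell$ addresses is uniform in a block of $a$ or of $a'$, and so is marked with probability less than $1/(2\ell)$. Hence some such path avoids $Z$.

Put $o(Z)=\langle a\rangle$ for the least good $a$. An address which is good for $Z'$ is good for every $Z\subseteq Z'$, and this gives (a). The good addresses number more than $M/2$, so they have more than $d/2$ residues modulo $d$, and this gives (b). ∎

**4.3 Copies and separability.** Fix such a network, with vertex set $V$ and keys $e_1,\dots,e_d$. Put $o=o(\emptyset)$. Partition the nonconstant names into infinite *classes* $N_v$, one for each $v\in V$, and identify $v$ with one name in $N_v$.

A *$K$-renaming* is a permutation of the names which preserves each class and fixes the constants and the members of $K$.

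A *copy* is a map $\pi$ on $V$ with $\pi(v)\in N_v$. Its gates are $T(\pi(v'),\pi(v''),\pi(v))$, where $v$ is inner and has successors $v',v''$. Let $X$ be the set of gates of the identity copy. For a finite family $\mathcal W$ of copies, possibly with repetitions, let $X[\mathcal W]$ be the set of all their gates. A copy is *dead* if $\pi(e)\ne e$ for at least $d/2$ keys $e$.

Let $K$ be a set of names. A family is *$t$-separable over $K$* if one of the following holds.

- It has at most one member.
- $t\ge1$, and for some $K'\supseteq K$ with $|K'\setminus K|\le c$, it has a partition into parts which are $(t-1)$-separable over $K'$, with copies in different parts sharing only names in $K'$.

Separability is preserved when $t$ or $K$ is enlarged. It is also preserved when a renaming is applied to both the family and $K$.

**4.4 Lemma — Separable dead copies generate too little.** *Let $K_0$ consist of the constants, the keys and $o$. Let $\mathcal W$ be a family of dead copies which is $t$-separable over $K_0$, where $ct+1\le z$. Then $X[\mathcal W]$ does not generate $o$ from the keys.*

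*Proof.* Suppose that it does. No gate has its output in the class of a key $e$, so $e$ is the only generated name in that class. For each generated name $g\in N_v$ with $v$ inner, choose a *home*. This is a member $\pi$ of $\mathcal W$ with $\pi(v)=g$ which maps both successors of $v$ to generated names.

A path $v_0,\dots,v_m$ in the network can be *lifted* from any generated $g_0\in N_{v_0}$, by letting $g_{i+1}$ be the image of $v_{i+1}$ under the home of $g_i$. Every $g_i$ is generated.

Let $Z(K)$ be the set of inner vertices whose classes meet $K$. The following observation is used twice.

$(*)$ Let $\mathcal U\subseteq\mathcal W$ share only names in $K$ with the rest of $\mathcal W$. If $g_0$ has its home in $\mathcal U$ and the path avoids $Z(K)$, then $g_i$ has its home in $\mathcal U$ whenever $v_i$ is inner.

Indeed, if $v_{i+1}$ is inner, then $g_{i+1}$ lies outside $K$ and occurs both in the home of $g_i$ and in its own home.

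Now maintain a set $K$, a subfamily $\mathcal U$ and a generated name $g$. The subfamily is separable over $K$ and shares only names in $K$ with the rest of $\mathcal W$. The name $g$ lies in the class of $o(Z(K))$ and has its home in $\mathcal U$. Initially $K=K_0$ and $\mathcal U=\mathcal W$, and $g$ is obtained by lifting a path from $o$ to $o(\{o\})$.

While $\mathcal U$ has several members, take $K'$ and the partition provided by separability. By 4.2(a), some path from $o(Z(K))$ to $o(Z(K'))$ avoids $Z(K)$. Lift it from $g$, ending at $g'$. By $(*)$, the home of $g'$ lies in $\mathcal U$. Continue with $K'$, $g'$ and the part which contains that home.

There are at most $t$ steps, so $|Z(K)|\le ct+1\le z$ throughout. At the end, $\mathcal U$ consists of a single copy $\pi$.

Since $\pi$ is dead, 4.2(b) gives a path which avoids $Z(K)$ and leads from $o(Z(K))$ to a key $e$ with $\pi(e)\ne e$. By $(*)$, its lift from $g$ ends at $\pi(e)$. But $\pi(e)$ is not generated, a contradiction. ∎

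The next lemma is where a bound on negative premises is exploited. A proof of a negative assertion may branch exponentially. It is unfolded with fresh names, and after each level all but a few branches are discarded. The remainder need not be a proof, but it still witnesses the entailment.

**4.5 Lemma — Narrowing a proof.** *Let $P$ and $C$ be finite sets of atoms, and let $\neg\beta$ have a proof of height at most $R$ from $P\cup\neg C$, where $R>|C|$. Let $K$ be a finite set which contains the constants and the names in $C$ and $\beta$. Let $k\ge1$ be such that every unsatisfiable set of at most $3ckR$ literals has an unsatisfiable subset with at most $k$ negative members.*

*Then there is a tree with at most $kR$ nodes, possibly empty, whose nodes are labelled with rule instances and which has the following properties. Here $A$ denotes the set of positive premises of the labels.*

(a) *$A\cup\{\beta\}\models\bigvee C$.*

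(b) *Every member of $A$ has the form $\sigma\alpha$, where $\sigma$ is a $K$-renaming and $P\models\bigvee(C\cup\{\alpha\})$.*

(c) *For each name outside $K$, the nodes whose labels mention it form a connected set.*

*Proof.* If $\beta\in C$, use the empty tree. Otherwise fix the given proof. A *goal* is a pair $(x,\sigma)$, where $x$ is a node of the proof which carries a literal $\neg\gamma$ with $\gamma\notin C$, and $\sigma$ is a $K$-renaming. The *atom* of this goal is $\sigma\gamma$. Since $\neg\gamma$ is not a hypothesis, it is the conclusion of a rule instance $r_x$.

The tree is built in rounds. Between rounds there are at most $k$ goals, and their set $G$ of atoms satisfies

$$A\cup\{\beta\}\models\textstyle\bigvee(C\cup G),\tag{4.5-1}$$

where $A$ refers to the nodes built so far. The initial goal is the root of the proof with the identity renaming.

In a round, each goal $(x,\sigma)$ is processed as follows. Choose a $K$-renaming $\sigma'$ which agrees with $\sigma$ on the names of $\gamma$ and sends the other names of $r_x$ outside $K$ to names not used before. Create a node labelled $\sigma'r_x$. Its parent is the node which produced the goal; the initial goal gives the root. For each negative premise $\neg\delta$ of $r_x$ with $\delta\notin C$, the new node produces the goal consisting of the corresponding child of $x$ and $\sigma'$.

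The instance $\sigma'r_x$ is sound, and $\sigma'$ fixes every atom of $C$. Hence $\sigma\gamma$ and the positive premises of this instance entail the disjunction of $C$ and the atoms of the goals produced. So (4.5-1) holds for the new goals.

At this point $A\cup\{\beta\}\cup\neg C\cup\neg G$ has at most $ckR+R+ck\le3ckR$ members. By hypothesis, all but at most $k$ of the new goals may be discarded while preserving (4.5-1).

Each round moves one level away from the root of the proof, so no goals remain after $R$ rounds. This gives the size bound and (a). Every positive premise $\alpha$ in the original proof is entailed by $P\cup\neg C$, which gives (b). A name outside $K$ in a label either occurs in the label of the parent or is new, which gives (c). ∎

**4.6 Lemma — Assembly along a tree.** *Let a tree labelled with rule instances satisfy 4.5(c) and have fewer than $2^L$ nodes. For a node $x$, let $K_x$ consist of $K$ and the names in its label. Attach finitely many families of copies to the nodes, subject to two conditions.*

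- *A family attached at $x$ is $t$-separable over $K_x$.*
- *Two different families, attached at $x$ and $x'$ (possibly equal), share only names in $K_x\cap K_{x'}$.*

*Then the union of the families is $(t+L)$-separable over $K$.*

*Proof.* Use induction on $L$. The empty tree gives the empty family. Otherwise choose a node $x$ whose removal leaves components with fewer than $2^{L-1}$ nodes, and put $K'=K_x$.

Take as parts the individual families attached at $x$ and, for each component, the union of the families attached within it. Each part is $(t+L-1)$-separable over $K'$. By the second condition and 4.5(c), a name shared by two parts lies in $K_x$. ∎

**4.7 Theorem — Almost linearly many negative premises.** *Let an extension of the meet logic or of the join logic have a sound and sat-complete finite system. For every $\varepsilon>0$, there are arbitrarily large finite minimal unsatisfiable sets $\Phi$ of literals with more than $|\Phi|^{1-\varepsilon}$ negative members.*

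*Proof.* Suppose that this fails for some $\varepsilon$, which may be taken less than $1$. Then, for all sufficiently large $m$:

$(\dagger)$ Every unsatisfiable set of at most $m$ literals has an unsatisfiable subset with at most $m^{1-\varepsilon}$ negative members.

*Parameters.* Let $d$ be a large power of two, and use the network of 4.2 with $z=d\log^2d$. It has $n=O(d\log^4d)$ vertices. Put

$$R=2c\,\bigl(n+c(d+4)\bigr)^c,\qquad k=\bigl\lceil(3cR)^{1/\varepsilon}\bigr\rceil,\qquad L=\lfloor\log(kR)\rfloor+1.$$

Then $(3ckR)^{1-\varepsilon}\le k$, so by $(\dagger)$ the number $k$ meets the hypothesis of 4.5. Also $L=O(\log d)$. Thus, for large $d$,

$$cdL+1\le z\qquad\text{and}\qquad(n+d+1)^{1-\varepsilon}\le d/(2c).\tag{4.7-1}$$

Put $\beta_j=\mathrm{On}(e_j)$ and $B_j=\{\beta_1,\dots,\beta_j\}$. For a set $C$ of atoms, let $K(C)$ consist of the constants, the keys and the names in $C$.

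*Claim.* Let $0\le j\le d$, let $|C|\le d-j+1$, and suppose that $X\cup B_j\models\bigvee C$. Then there is a family $\mathcal W$ of dead copies which is $jL$-separable over $K(C)$ and satisfies $X[\mathcal W]\cup B_j\models\bigvee C$.

*The case $j=0$.* The set $X\cup\neg C$ has at most $n+d+1$ members. By $(\dagger)$ and (4.7-1), $X\models\bigvee C'$ for some $C'\subseteq C$ with $|C'|\le d/(2c)$. So $C'$ mentions at most $d/2$ keys.

Choose a renaming which fixes the names in $C'$ and moves every key not among them. Its restriction to $V$ is a dead copy. By 3.3(a), the gates of this one copy entail $\bigvee C'$, and hence $\bigvee C$.

*The step from $j-1$ to $j$.* Put $P=X\cup B_{j-1}$. If $P\models\bigvee C$, apply the claim for $j-1$.

Otherwise $P\cup\neg C$ is satisfiable and entails $\neg\beta_j$. It mentions at most $n+1+c(d+1)$ names. By sat-completeness and 3.3(b), $\neg\beta_j$ has a proof from it of height at most $R$. Apply 4.5 with $K=K(C)$.

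Consider a positive premise $\sigma\alpha$ at a node $x$ of the resulting tree, written as in 4.5(b). The claim for $j-1$ applies to $C\cup\{\alpha\}$. Apply $\sigma$ to the family which it provides. Then apply a $K_x$-renaming which replaces all names of the family outside $K_x$ with names used nowhere else.

Both renamings fix the keys and $C$, and the second fixes $\sigma\alpha$. The result is therefore a family $\mathcal U$ of dead copies which is $(j-1)L$-separable over $K_x$. By 3.3(a),

$$X[\mathcal U]\cup B_{j-1}\models\textstyle\bigvee(C\cup\{\sigma\alpha\}).\tag{4.7-2}$$

Attach $\mathcal U$ at $x$. Do this for every positive premise at every node, and let $\mathcal W$ be the union of the families. By 4.6, $\mathcal W$ is $jL$-separable over $K(C)$.

By (4.7-2), a model of $X[\mathcal W]\cup B_j\cup\neg C$ would satisfy all of $A$. It would also satisfy $\beta_j$, contrary to 4.5(a). This proves the claim.

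*Conclusion.* The network is acyclic and its sinks are the keys, so $X$ generates $o$ from the keys. Thus $X\cup B_d\models\mathrm{On}(o)$.

Apply the claim with $j=d$ and $C=\{\mathrm{On}(o)\}$. It gives a family $\mathcal W$ of dead copies, $dL$-separable over $K_0$, with $X[\mathcal W]\cup B_d\models\mathrm{On}(o)$. By 2.4, $X[\mathcal W]$ generates $o$ from the keys. In view of (4.7-1), this contradicts 4.4. ∎

**4.8 Corollary — No bounded relaxation of the Armstrong property.** *If the number of negative members of the finite minimal unsatisfiable sets in an extension of either ternary logic is bounded, then that extension has no sound and sat-complete finite system. In particular, no Armstrong extension has one.*

*Proof.* Apply 4.7, together with (2.1-1) for the last statement. ∎

By 3.4, the meet logic is Armstrong and has a finite complete system for positive assertions. So the single-use hypothesis of [HR23, 6.15] cannot be removed, even if swapping is replaced by any other construction of a finite system on a larger Armstrong context. That hypothesis is therefore also needed in [HR23, 6.18], whose statement does not repeat it.

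## 5 Ground Rules in the Armstrong Context

The preceding argument uses the symmetry of rule schemata. In this section there are $n$ names, and both the extension and its ground rules may depend on $n$ arbitrarily. The extension is assumed to be Armstrong. A small system is converted into a shallow monotone circuit, after the influence of the new atoms has been removed by a counting argument.

**5.1 Summary — Monotone depth.** Monotone circuits here use constants and binary AND and OR gates. The following result is due to Göös and Pitassi [GP18, Cor. 6 in the arXiv version]. There is a $\kappa>0$ such that, for every large $q$, some function $f_q:\{0,1\}^q\to\{0,1\}$ has monotone circuits of size $q^{O(1)}$ but no monotone circuit of depth less than $\kappa\sqrt q$.

**5.2 Tame polynomials.** Let $1\le d\le q$, let $p$ be a prime with $2q\le p\le4q$, and put $U=\{1,\dots,q\}\times\mathbb F_p$. A *polynomial* means one of the $p^d$ polynomials over $\mathbb F_p$ of degree less than $d$. The graph of a polynomial $y$ is $\{(i,y(i)):1\le i\le q\}\subseteq U$.

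For $I\subseteq U$, let $I|y\in\{0,1\}^q$ have $i$th bit $1$ iff $(i,y(i))\in I$. For fixed $y$ and $u\in\{0,1\}^q$, let $u^-$ and $u^+$ be the least and greatest sets $I$ with $I|y=u$.

Call $y$ *tame* for a monotone function $\varphi:2^U\to\{0,1\}$ if some monotone circuit $D$ of depth at most $d\lceil\log q\rceil+\lceil\log d\rceil$ satisfies

$$\varphi(u^-)\le D(u)\le\varphi(u^+)\qquad\text{for all }u.$$

**5.3 Lemma — Most polynomials are tame.** *For every monotone $\varphi$, at most $q^d$ polynomials are not tame.*

*Proof.* Call $J\subseteq U$ *forcing* if $\varphi(U\setminus O)=1$ for every $O\subseteq U\setminus J$ with $|O|\le q$. For each $J$ which is not forcing, fix a counterexample $O_J$.

Build a tree with root $\emptyset$. A set $J$ which is not forcing and has fewer than $d$ elements receives the children $J\cup\{x\}$ for $x\in O_J$. The tree has at most $q^d$ leaves. A leaf with $d$ elements lies in the graph of at most one polynomial.

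It suffices to show that $y$ is tame when its graph contains no such leaf. Let $D(u)=1$ iff $u^-$ contains a forcing leaf. This is a disjunction of at most $q^d$ conjunctions, each of fewer than $d$ bits of $u$, so it has the required depth.

Suppose that $\varphi(u^-)=1$. If a node $J\subseteq u^-$ is not forcing, then $|J|<d$, and $u^-$ meets $O_J$ by monotonicity. So some child of $J$ is contained in $u^-$. Descending from the root gives $D(u)=1$.

Conversely, suppose that $u^-$ contains a forcing leaf $J$. The set $U\setminus u^+$ has at most $q$ elements and avoids $J$, so $\varphi(u^+)=1$. ∎

Now fix a sound and sat-complete system on an Armstrong context. Let $r$ be a rule with conclusion $\neg\gamma_r$ and set $P_r$ of positive premises. Call $r$ a *link* if $P_r\cup\{\gamma_r\}$ is satisfiable. By soundness and (2.1-1), a link has a premise $\neg\delta_r$ with $P_r\cup\{\gamma_r\}\models\delta_r$. Fix one such premise, and regard $r$ as an edge from $\gamma_r$ to $\delta_r$.

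**5.4 Lemma — Adding one atom is reachability.** *Let $P\cup\{\beta\}$ be a finite satisfiable set of atoms, and let $\alpha$ be an atom with $P\not\models\alpha$. Then $P\cup\{\beta\}\models\alpha$ iff there is a path of links from $\beta$ to $\alpha$ whose positive premises are all entailed by $P$. These premises may be required to lie in $P$ or to be conclusions of rules.*

*Proof.* Such a path clearly gives the entailment. Conversely, $P\cup\{\neg\alpha\}$ is satisfiable and entails $\neg\beta$, so there is a proof of $\neg\beta$ from it. An Armstrong model of $P$ satisfies $\neg\alpha$, and hence every literal in this proof. So every positive literal in the proof is entailed by $P$.

Start at the root, and suppose that the current literal is $\neg\gamma$ with $P\cup\{\beta\}\models\gamma$. If $\gamma\ne\alpha$, this literal is the conclusion of a rule $r$. Since $P\cup\{\beta\}$ entails $P_r\cup\{\gamma\}$, the rule is a link and $P\cup\{\beta\}\models\delta_r$. Move to the premise $\neg\delta_r$. The walk must end at $\neg\alpha$. ∎

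**5.5 Theorem — Exponentially many ground rules.** *There is an $\eta>0$ such that the following holds for all large $n$. Every sound and sat-complete system for an Armstrong extension of either ternary logic on $n$ names has at least $2^{n^\eta}$ ground rules.*

*Proof.* Put $d=\lfloor q^{1/7}\rfloor$, with $q$ to be chosen below.

*The gates.* Build a monotone circuit with inputs $x_{i,a}$ for $(i,a)\in U$ and $w_{j,a}$ for $1\le j\le d$ and $a\in\mathbb F_p$. A polynomial $y$ is selected by switching on, for each $j$, the one input $w_{j,a}$ for which $a$ is its coefficient of degree $d-j$. Horner's rule gives

$$h^1_{i,a}=w_{1,a},\qquad h^{j+1}_{i,a}=\bigvee_{b\in\mathbb F_p}\bigl(h^j_{i,b}\wedge w_{j+1,\,a-bi}\bigr),$$

so that $h^d_{i,a}=1$ iff $y(i)=a$. Feed the bits $\bigvee_a(h^d_{i,a}\wedge x_{i,a})$, for $1\le i\le q$, into a circuit for $f_q$.

The whole circuit has size $q^{O(1)}$. Choose $q=n^{\Omega(1)}$ so that its nodes can be taken to be distinct ordinary names. Represent $g=a\wedge b$ by $T(a,b,g)$, and $g=a\vee b$ by $T(a,a,g)$ and $T(b,b,g)$. Constants can be eliminated beforehand.

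For $I\subseteq U$, let $P(I)$ consist of these gates and the atoms $\mathrm{On}(x_{i,a})$ with $(i,a)\in I$. Let $\beta_1,\dots,\beta_d$ be the atoms $\mathrm{On}(w_{j,a})$ which select $y$, and let $\omega$ be the atom $\mathrm{On}$ of the output. By 2.4, $P(I)\cup\{\beta_1,\dots,\beta_d\}$ is satisfiable, and it entails $\omega$ iff $f_q(I|y)=1$.

*A shallow circuit.* Let the system have $S$ rules. Let $W$ consist of the gates, the atoms $\mathrm{On}(g)$ for all nodes $g$, the positive conclusions of rules, and the atoms $\delta_r$. Then $S$, $|W|$ and $q$ are all at most some $N=S+q^{O(1)}$. Suppose that $N<2^d$.

Let $P\cup\{\beta\}\subseteq W$ be satisfiable. By 5.4, the set of consequences of $P\cup\{\beta\}$ in $W$ is computed from the set of consequences of $P$ in $W$ by a monotone circuit which depends only on $\beta$. Deciding which edges are available takes depth $2d$. Reachability takes $d$ Boolean matrix squarings, each of depth $d+1$. One more OR gate includes the old consequences. The total depth is at most $5d^2$.

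For $\alpha\in W$, let $\varphi_\alpha(I)=1$ iff $P(I)\models\alpha$. These functions are monotone and do not depend on $y$. Composing the circuits for $\beta_1,\dots,\beta_d$ gives a monotone circuit $E_y$ of depth at most $5d^3$ with

$$E_y\bigl((\varphi_\alpha(I))_{\alpha\in W}\bigr)=f_q(I|y)\qquad\text{for all }I.$$

*Removing the new atoms.* Since $Nq^d<p^d$, Lemma 5.3 gives one polynomial $y$ which is tame for every $\varphi_\alpha$. Let $D_\alpha$ be the corresponding circuits. For every $u$,

$$f_q(u)=E_y\bigl((\varphi_\alpha(u^-))_\alpha\bigr)\le E_y\bigl((D_\alpha(u))_\alpha\bigr)\le E_y\bigl((\varphi_\alpha(u^+))_\alpha\bigr)=f_q(u).$$

As $q<2^d$, this is a monotone circuit for $f_q$ of depth at most $5d^3+d^2+d\le7q^{3/7}$. For large $q$, that contradicts 5.1. Hence $S\ge2^d-q^{O(1)}$, and the theorem follows. ∎

## 6 Relationship to Other Work

The starting point is [HR23], from which the semantics of granules, the form of proofs, and the notion of sat-completeness are taken. Armstrong contexts are studied in general in [Fag82].

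Proofs that a logic has no bounded axiomatization are familiar in dependency theory [CFP84]. Closer to the present setting, Pratt-Hartmann and Moss [PM09] exhibit a relational syllogistic which has a finite refutation-complete system, but no finite complete system without *reductio ad absurdum*. These results concern fixed languages. Theorem 4.7 applies to every extension of the language. Since some extensions do have finite systems, its conclusion is a quantitative property which all of those extensions must share.

For ground rules, swap closure corresponds to unit propagation on Horn clauses, and sat-completeness is essentially propagation completeness [BM12]. Kučera and Savický [KS20, Thm. 3.3] give Horn formulas whose equivalent propagation complete formulas are exponentially large. Their bound excludes auxiliary variables, and their example has an encoding of linear size once these are allowed. Theorem 5.5 allows arbitrary auxiliary atoms, provided that the context remains Armstrong. Monotone circuit size was used to bound encodings in [BKNW09]. That method does not apply here, because the relevant functions have small monotone circuits.

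Several tools have earlier sources.

- Unfolding a derivation and applying a pebbling argument is a method from the study of recursive queries [AC89].
- The density condition on good addresses in 4.2 follows Erdős, Graham and Szemerédi [EGS75], here combined with butterfly routing.
- Separability is a variant of tree-depth [NO06]. The descent in 4.4 resembles the game of Raz and McKenzie [RM99], who also proved the first bound of the kind cited in 5.1.
- Graphs of polynomials are the designs of Nisan and Wigderson [NW94]. Replacing a monotone function by a disjunction of short conjunctions is in the spirit of Razborov's approximation method [Raz85].

## 7 Conclusions and Further Directions

Two limits on the approach of [HR23] have been established. Both concern proofs without discharge, with sat-completeness required on the whole extended language.

**Negative premises in finite systems:** For the binary predicates, one negative premise suffices. Once either ternary predicate is present, every extension with a finite system has arbitrarily large minimal unsatisfiable sets $\Phi$ with $|\Phi|^{1-o(1)}$ negative members.

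**Ground rules in Armstrong contexts:** Retaining the Armstrong property requires $2^{n^{\Omega(1)}}$ ground rules on $n$ granules, whatever atoms are added.

Two questions are left open.

**A constant fraction:** It is not shown whether $|\Phi|^{1-\varepsilon}$ in 4.7 can be replaced with a constant fraction of $|\Phi|$.

**A common generalization:** It is not shown whether the bound of 5.5 persists when minimal unsatisfiable sets may have two negative members. The narrowing argument of 4.5 relies on renaming, which is unavailable for arbitrary ground rules.
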